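\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\mil}{mil}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\He}{He}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\df}[2]{D_f(#1\parallel #2)}
\newcommand{\kr}{Kre\u{\i}n}

\title{Lower Bounds for Reducing $f$-Divergences and\\ Mutual Information Loss to Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbor search under a non-Euclidean distance is often solved by transforming data and queries so that it becomes \emph{maximum inner product search} (MIPS). Chen, Esfandiari, Fu and Mirrokni gave such a reduction for the \emph{mutual information loss}, and it is lossless in infinite dimension. We ask what is possible in finite dimension, for arbitrary transforms that only have to preserve the ranking seen by each query.
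First, we show that a smooth, non-degenerate $f$-divergence on four or more outcomes has a lossless finite-dimensional reduction if and only if $f(e^u)$ is an exponential polynomial. This excludes the generalized Jensen-Shannon divergence and triangular discrimination.
Next, we show that for mutual information loss no finite dimension achieves any finite approximation ratio, even with a binary label. For every ratio $c$, some set of $M$ feature values requires dimension $\Omega(\sqrt M)$. If the probabilities of the feature values differ by a factor of at most $W$, the optimal dimension is $\Theta(1+\log W/\log c)$, for any fixed number of labels and all $c$ above an absolute constant.
\end{abstract}

\section{Introduction}

Many similarity search systems have a single primitive: given a query vector, find the stored vector whose inner product with it is largest. To use such a system with another distance, one applies one transform to the data and another to the queries~\cite{SL14,NS15}. The cost of this reduction is its dimension, and its quality is how much farther the returned item can be than the true nearest neighbor.

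Chen, Esfandiari, Fu and Mirrokni~\cite{CEFM19} studied information-theoretic distances on $d$ outcomes. Their comparison with the Hellinger distance gives $d$-dimensional reductions with ratio $1/\ln 2$ for the Jensen-Shannon divergence and ratio $2$ for triangular discrimination. They also showed that the mutual information loss (MIL) of merging two feature values is a \kr{} kernel, that is, a difference of positive definite kernels. This yields a lossless reduction to MIPS in a Hilbert space. After discretization, it has dimension $O(\frac{d^2}{\epsilon}\log\frac d\epsilon)$ and additive error $\epsilon$. Two questions remain. Can a finite-dimensional reduction be lossless? If not, can MIL at least have a constant approximation ratio, as the Jensen-Shannon divergence does?

A lower bound on the approximate rank of the distance matrix answers neither question, because a reduction need not approximate distances. Each query may pass them through its own monotone function, and this freedom matters. For example, for large $\lambda$ the kernel $\prod_{i\le d}\cosh(\lambda(P_i-Q_i))$, of rank at most $2^d$, preserves every strict comparison of total variation distances within a given finite set. Yet the distance matrices of such sets have unbounded rank.

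\textbf{Our Contributions.}
We answer both questions in the negative, with no assumption on the transforms. Our hard instances are finite, and the transforms may depend on the whole instance.

We first classify the smooth, non-degenerate $f$-divergences that have a lossless finite-dimensional reduction (Theorem~\ref{thm:lossless}). On four or more outcomes they are exactly those that are already kernels of finite rank, such as the KL, Hellinger and $\chi^2$ divergences.

We then turn to MIL. For every ratio $c$, we construct $M$ feature values with a binary label that require dimension $\Omega(\sqrt M)$ (Theorem~\ref{thm:size}). The bound does not weaken as $c$ grows. No metric behaves this way. Every $M$-point metric embeds into $\ell_\infty$ with distortion $2k-1$ in dimension $O(kM^{1/k}\log M)$~\cite{Mat96}, and the kernel $\sum_i\cosh(\lambda(x_i-y_i))$ turns that embedding into a reduction of twice the dimension.

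Our construction uses feature values of very different probabilities, so we also determine the dependence on the ratio $W$ of the largest probability to the smallest. Dimension $\Omega(\log W/\log 2c)$ is necessary (Theorem~\ref{thm:mass}). For $c\ge600$, an explicit \kr{} transform of dimension $O(d(1+\log W/\log c))$ is sufficient (Theorem~\ref{thm:upper}).

\subsection{Other Related Work}

Finite feature maps that approximate the Jensen-Shannon or $\chi^2$ kernels were constructed by Vedaldi and Zisserman~\cite{VZ12}, Li, Lebanon and Sminchisescu~\cite{LLS12}, and Abdullah et al.~\cite{AKMVV16}. Bhattacharya, Kar and Pal~\cite{BKP09} proved distortion lower bounds for embedding the KL divergence into metric spaces. Jayaram et al.~\cite{JLMW26} used approximate rank to bound the dimension of inner product representations of multi-vector similarities. These works concern the values of a distance.

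Order-preserving embeddings of metrics were studied by Bilu and Linial~\cite{BL05} and, with a multiplicative slack like ours, by Alon et al.~\cite{ABDFHS08}. Bogomolnaia and Laslier~\cite{BL07} showed that cyclic preference profiles need high-dimensional Euclidean representations, which is close in spirit to our use of consecutive score differences. Weller et al.~\cite{WBNL25} bounded the dimension of retrieval embeddings through sign-rank; see~\cite{FHV26} for recent sign-rank bounds on gap problems. Thresholding does not give our MIL bounds, since on our instances every single threshold with a large constant gap is realized in four dimensions (Section~\ref{sub:ward}). We know of no earlier lower bound for ranking-preserving reductions of MIL.

\section{Preliminaries}

\subsection{Reductions to Maximum Inner Product Search}

\begin{definition}\label{def:reduction}
Let $D:\cX\times\cX\to[0,\infty)$ and $c\ge1$. A \emph{reduction} for $D$ on $\cX$ with \emph{ratio} $c$ and \emph{dimension} $N$ is a pair of maps $T_1,T_2:\cX\to\bR^N$ such that, for all $x,x',y\in\cX$,
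\[
D(x',y)>c\,D(x,y)\quad\Longrightarrow\quad \ip{T_1(x')}{T_2(y)}<\ip{T_1(x)}{T_2(y)} .
\]
It is \emph{lossless} if $c=1$.
\end{definition}

Equivalently, for every finite database drawn from $\cX$ and every query in $\cX$, each maximizer of the inner product is a $c$-approximate nearest neighbor. Euclidean search in $\bR^N$ is MIPS in $\bR^{N+1}$, so our bounds also cover reductions to Euclidean search.

\subsection{$f$-Divergence}

Let $\Delta_d$ be the set of strictly positive distributions on $d$ outcomes. For a convex $f$ with $f(1)=0$, put $\df PQ=\sum_iQ_if(P_i/Q_i)$. The generalized Jensen-Shannon (GJS) divergence with weight $\lambda\in(0,1)$ and triangular discrimination are generated, respectively, by
\[
m_\lambda(t)=\lambda t\ln t-(\lambda t+1-\lambda)\ln(\lambda t+1-\lambda),\qquad \delta(t)=\frac{(t-1)^2}{t+1}.
\]
An \emph{exponential polynomial} is a finite linear combination of functions $u^je^{\zeta u}$ with integers $j\ge0$ and $\zeta\in\mathbb C$.

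\subsection{Mutual Information Loss}

Consider the joint distribution of a feature and a label that takes $d$ values. As in~\cite{CEFM19}, a feature value is identified with its vector $x$ of joint probabilities. We write $x=aP$, where the \emph{mass} $a=\|x\|_1$ is the probability of the value and $P$ is the conditional distribution of the label. Merging $x=aP$ with $y=bQ$ lowers the mutual information between feature and label by
\[
\mil(x,y)=aD_{\mathrm{KL}}(P\parallel R)+bD_{\mathrm{KL}}(Q\parallel R),\qquad R=\frac{aP+bQ}{a+b}.
\]
This is $a+b$ times the GJS divergence with weight $a/(a+b)$. Hence, for $P,Q\in\Delta_d$,
\begin{equation}\label{eq:F}
\mil(x,y)=\sum_iQ_iF(P_i/Q_i),\qquad F(1)=F'(1)=0,\quad F''(t)=\frac{ab}{t(at+b)} .
\end{equation}
MIL is symmetric and homogeneous of degree one. We may therefore use arbitrary positive masses, since rescaling a finite set to total mass one changes no ratio of losses. We write
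\[
\cX_{d,W}=\{x\in[0,1]^d: 1/W\le\|x\|_1\le1\}.
\]

\subsection{Rank and Diagonal Entries}

We use two forms of the standard fact that a matrix with a heavy diagonal has high rank (cf.~\cite{Alon09}).

\begin{lemma}[Proof in Appendix~\ref{app:rank}]\label{lem:rank}
For every real square matrix $A$, with $i$ ranging over the non-zero rows,
\[
\text{(a)}\quad \rank A\ge\sum_i\frac{|A_{ii}|}{\sum_j|A_{ij}|},\qquad\qquad
\text{(b)}\quad \rank A\ge\sum_i\frac{A_{ii}^2}{\sum_jA_{ij}^2}.
\]
\end{lemma}

\section{Lossless Reductions for $f$-Divergences}

\begin{theorem}[Proof in Appendix~\ref{app:lossless}]\label{thm:lossless}
Let $f:(0,\infty)\to\bR$ be convex and twice continuously differentiable, with $f(1)=0$ and $f''(1)>0$. For $d\ge4$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $N$, every finite subset of $\Delta_d$ has a lossless reduction for $D_f$ of dimension $N$.
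\item[(ii)] $D_f$ has a lossless finite-dimensional reduction on all of $\Delta_d$.
\item[(iii)] $u\mapsto f(e^u)$ is an exponential polynomial.
\end{enumerate}
\end{theorem}

The example of total variation shows that some regularity of $f$ is needed for (i) to imply (iii).

In a lossless reduction, the score seen by a query is an unknown monotone function of the divergence, apart from ties. The proof undoes this function. Two affine dependences among transformed points bound its growth, averaging along a path of data points smooths it, and an outcome of vanishing probability then differentiates it. What remains is a low-rank factorization of $f(s/v)$. Linear relations among reparametrized functions are the subject of web geometry~\cite{PP15}, which suggested this approach.

\subsection{Generalized Jensen-Shannon Divergence and Triangular Discrimination}

If $f(e^u)$ is an exponential polynomial, then $f''(e^u)$ extends to an entire function of $u$. However,
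\[
m_\lambda''(t)=\frac{\lambda(1-\lambda)}{t(\lambda t+1-\lambda)}\qquad\text{and}\qquad\delta''(t)=\frac8{(t+1)^3}
\]
have poles at negative $t$, so (iii) fails for both. Moreover, on a finite set every reduction with ratio close enough to $1$ is lossless. We obtain the following.

\begin{corollary}
For the GJS divergence with any weight $\lambda\in(0,1)$, and for triangular discrimination, no finite-dimensional reduction on $\Delta_4$ is lossless. The dimension required for ratio $1+\epsilon$ tends to infinity as $\epsilon\to0$.
\end{corollary}

\section{Reductions for Mutual Information Loss}

The two divergences above still have constant-ratio reductions of dimension $d$. In this section we show that MIL has none in any finite dimension, and we quantify the obstruction.

\subsection{Mutual Information Loss with a Binary Label}\label{sub:ward}

For $a>0$ and $p\in[-2,2]$, let $(a;p)$ denote the vector $a\cdot(\frac12+\frac p8,\frac12-\frac p8)$. We call $p$ its \emph{position}. For $x=(a;p)$ and $y=(b;q)$, define
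\[
w(x,y)=\min\{a,b\}\,(p-q)^2 .
\]

\begin{lemma}[Proof in Appendix~\ref{app:ward}]\label{lem:ward}
We have $\frac1{576}w\le\mil\le\frac38w$. In particular, $w(x',y)>216c\,w(x,y)$ implies $\mil(x',y)>c\,\mil(x,y)$.
\end{lemma}

On these points MIL is thus within a constant factor of Ward's distance $\frac{ab}{a+b}(p-q)^2$~\cite{Ward63}. That distance is at most $r$ exactly when $ab(p-q)^2-r(a+b)\le0$, which is a linear condition on $(1,a,ap,ap^2)$. So any one radius is easy to handle, and a lower bound has to use many radii for the same query.

\subsection{Lower Bound in the Number of Feature Values}

\begin{theorem}[Proof in Appendix~\ref{app:size}]\label{thm:size}
For every $c\ge1$ and every integer $n\ge1$, there is a joint distribution with a binary label and at most $3n^2+2n$ feature values on which every reduction for MIL with ratio $c$ has dimension at least $n/5$.
\end{theorem}

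The two factors of $w$ make opposite demands on a query's monotone function. Because of $(p-q)^2$, each of many positions can be by far the \emph{nearest} one for some query. If the function is flat, the scores then resemble an identity matrix. Because of $\min\{a,b\}$, each of many masses can be by far the \emph{farthest} one for some query. If the function is steep, the scores again resemble an identity matrix. We place the queries on an $n\times n$ grid of masses and positions, and apply one argument to its rows and the other to its columns.

\subsection{Lower Bound in the Mass Ratio}

\begin{theorem}[Proof in Appendix~\ref{app:mass}]\label{thm:mass}
There is an absolute constant $c_0>0$ such that, for all $d\ge2$, $W\ge1$ and $c\ge1$, some finite subset of $\cX_{d,W}$ has no reduction for MIL with ratio $c$ and dimension less than $c_0\ln W/\ln(2c)$.
\end{theorem}

The grid of Theorem~\ref{thm:size} spends about $n^2$ scales of mass to force dimension about $n$. To spend only $O(n)$ scales, we must also handle intermediate slopes. Roughly, if the function changes by a fraction $\theta$ per scale, then one cluster of positions contributes rank $\theta^{-2}$, and clusters that are $\theta^{-1}$ scales apart contribute independently. The net gain of $\theta^{-1}$ lets us sum over all dyadic values of $\theta$ at a constant cost.

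\subsection{A Matching \kr{} Transform}

For $0<\tau\le\frac12$, let $\He_\tau(P,Q)=\frac1\tau\bigl(1-\sum_iP_i^\tau Q_i^{1-\tau}\bigr)$. This kernel has rank at most $d+1$. The following comparison is in essence due to Pensia, Jog and Loh~\cite{PJL24}, and for $\tau=\frac12$ it is Theorem~1 of~\cite{CEFM19} up to constants. We prove the form that we need.

\begin{lemma}[Proof in Appendix~\ref{app:power}]\label{lem:power}
Let $a\ge b>0$, $\Lambda=1+\ln(a/b)$ and $0<\tau\le\frac12$. For all distributions $P$ and $Q$,
\[
\tfrac14\min\{1,\tau\Lambda\}\;b\He_\tau(P,Q)\le\mil(aP,bQ)\le4\max\{1,\tau\Lambda\}\;b\He_\tau(P,Q).
\]
\end{lemma}

We partition the pairs of masses hierarchically, as in the fast multipole method~\cite{GR87}, and use one exponent $\tau$ on each cell.

\begin{theorem}[Proof in Appendix~\ref{app:upper}]\label{thm:upper}
For $c\ge600$, there is an explicit symmetric kernel $\kappa$ on $\cX_{d,W}$ of rank $O(d(1+\ln W/\ln c))$ with $\mil\le\kappa\le c\cdot\mil$.
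\end{theorem}

A symmetric kernel of finite rank is a \kr{} kernel, and any factorization of $-\kappa$ is a reduction with ratio $c$. Theorems~\ref{thm:mass} and~\ref{thm:upper} therefore combine as follows.

\begin{corollary}
Fix $d\ge2$. For all $W\ge1$ and $c\ge600$, the least dimension of a reduction for MIL on $\cX_{d,W}$ with ratio $c$ is $\Theta(1+\ln W/\ln c)$.
\end{corollary}

\paragraph{Discussion}
Our bounds concern a single MIPS instance. They are consistent with the additive guarantee of~\cite{CEFM19}. They also do not rule out hashing at a fixed radius, or splitting the data into several instances and comparing the answers. Splitting by norm is recommended in~\cite{CEFM19} on practical grounds, and Theorem~\ref{thm:mass} shows that one instance of bounded dimension cannot suffice for a relative guarantee.

\section{Conclusion}

We classified the smooth, non-degenerate $f$-divergences that reduce losslessly to finite-dimensional MIPS. For mutual information loss, we showed that no finite dimension gives a finite ratio, and we found the optimal dependence on the mass ratio for a fixed number of labels. Two gaps remain. For $M$ feature values, our lower bound is $\Omega(\sqrt M)$ while the trivial upper bound is $M$. We also do not know whether the number of labels must multiply $\log W$, as it does in Theorem~\ref{thm:upper}.

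\begin{thebibliography}{99}
\bibitem{AKMVV16} A.~Abdullah, R.~Kumar, A.~McGregor, S.~Vassilvitskii and S.~Venkatasubramanian. Sketching, embedding and dimensionality reduction in information theoretic spaces. \emph{AISTATS}, 2016.
\bibitem{Alon09} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.
\bibitem{ABDFHS08} N.~Alon, M.~B\u{a}doiu, E.~Demaine, M.~Farach-Colton, M.~Hajiaghayi and A.~Sidiropoulos. Ordinal embeddings of minimum relaxation: general properties, trees, and ultrametrics. \emph{ACM Trans. Algorithms} 4, 2008.
\bibitem{AK64} P.~M.~Anselone and J.~Korevaar. Translation invariant subspaces of finite dimension. \emph{Proc. Amer. Math. Soc.} 15, 1964.
\bibitem{BKP09} A.~Bhattacharya, P.~Kar and M.~Pal. On low distortion embeddings of statistical distance measures into low dimensional spaces. arXiv:0909.3169, 2009.
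\bibitem{BL05} Y.~Bilu and N.~Linial. Monotone maps, sphericity and bounded second eigenvalue. \emph{J. Combin. Theory Ser. B} 95, 2005.
\bibitem{BL07} A.~Bogomolnaia and J.-F.~Laslier. Euclidean preferences. \emph{J. Math. Econom.} 43, 2007.
\bibitem{CEFM19} L.~Chen, H.~Esfandiari, T.~Fu and V.~S.~Mirrokni. Locality-sensitive hashing for $f$-divergences and \kr{} kernels: mutual information loss and beyond. arXiv:1910.12414, 2019.
\bibitem{FHV26} F.~Frick, K.~Hosseini and A.~Vasileuski. A $\bZ_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.
\bibitem{GR87} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.
\bibitem{JLMW26} R.~Jayaram, H.~Lin, V.~Mirrokni and D.~P.~Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.
\bibitem{LLS12} F.~Li, G.~Lebanon and C.~Sminchisescu. A linear approximation to the $\chi^2$ kernel with geometric convergence. arXiv:1206.4074, 2012.
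\bibitem{Mat96} J.~Matou\v{s}ek. On the distortion required for embedding finite metric spaces into normed spaces. \emph{Israel J. Math.} 93, 1996.
\bibitem{NS15} B.~Neyshabur and N.~Srebro. On symmetric and asymmetric LSHs for inner product search. \emph{ICML}, 2015.
\bibitem{PJL24} A.~Pensia, V.~Jog and P.-L.~Loh. The sample complexity of simple binary hypothesis testing. \emph{COLT}, 2024.
\bibitem{PP15} J.~V.~Pereira and L.~Pirio. \emph{An Invitation to Web Geometry}. Springer, 2015.
\bibitem{SL14} A.~Shrivastava and P.~Li. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). \emph{NIPS}, 2014.
\bibitem{VZ12} A.~Vedaldi and A.~Zisserman. Efficient additive kernels via explicit feature maps. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 34, 2012.
\bibitem{Ward63} J.~H.~Ward. Hierarchical grouping to optimize an objective function. \emph{J. Amer. Statist. Assoc.} 58, 1963.
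\bibitem{WBNL25} O.~Weller, M.~Boratko, I.~Naim and J.~Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

For (a), scale each non-zero row to have $\ell_1$-norm one and a non-negative diagonal entry. All eigenvalues then have modulus at most one, and at most $\rank A$ of them are non-zero. So the trace is at most $\rank A$.

For (b), let $\Pi$ be the orthogonal projection onto the row space. That space contains row $i$, so $\Pi_{ii}=\|\Pi e_i\|_2^2\ge A_{ii}^2/\sum_jA_{ij}^2$. The trace of $\Pi$ is $\rank A$. \qed

\section{Proof of Theorem~\ref{thm:lossless}}\label{app:lossless}

If (iii) holds, then $qf(p/q)$ is a finite sum of products of a real function of $p$ and a real function of $q$. So $-D_f$ has finite rank, which gives (ii). Clearly (ii) implies (i).

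Assume (i). Splitting an outcome into equal parts preserves $D_f$, so we may take $d=4$. Put $\varphi(s,v)=vf(s/v)$ and fix a finite set $V\subset(0,\infty)$ containing $1$. We show that the matrix $(\varphi(s,v))_{s,v\in V}$ has rank at most $N+2$.

\paragraph{Step 1: control points.}
Let $U$ be uniform on three outcomes. For vectors $p,q$ with coordinate sum zero,
\[
\df{U+\lambda p}{U+\lambda q}=\tfrac32f''(1)\lambda^2\|p-q\|_2^2+o(\lambda^2).
\]
Take distinct unit vectors $p_1,\dots,p_{N+2}$ with coordinate sum zero, and put $Z_j=U+\lambda p_j$. For a small fixed $\lambda>0$, the point $Z_j$ is strictly the farthest of these from the query $U-\lambda p_j$.

The assumptions on $f$ give $\df PQ>0$ for $P\ne Q$. By continuity, we can choose distinct points $Y_{j,1},\dots,Y_{j,N+2}\in\Delta_3$ near $U-\lambda p_j$ and different from all $Z_i$, together with $\eta>0$, so that the following holds for all $j,l$. With $Y=Y_{j,l}$ and $t^*=\df{Z_j}Y$,
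\begin{equation}\label{eq:middle}
3\eta\le\df RY\le t^*-3\eta\qquad\text{for all }R\in\{Z_i:i\ne j\}\cup\{Y_{j,l'}:l'\ne l\}.
\end{equation}
Along the segment from $Y$ to $Z_j$, the function $\df\cdot Y$ is convex and vanishes only at $Y$, so it is strictly increasing. Let $R_{j,l}(t)$, for $0\le t\le t^*$, be the continuous parametrization of this segment with $\df{R_{j,l}(t)}Y=t$.

\paragraph{Step 2: the finite set.}
For small $\sigma>0$, $R\in\Delta_3$ and $s\in V$, let $L(R,s)=((1-\sigma s)R,\sigma s)\in\Delta_4$. Let $\cX_\sigma$ consist of all $L(R,s)$ with $s\in V$ and with $R$ equal to some $Z_j$, some $Y_{j,l}$, or some $R_{j,l}(t)$ with $t\in\sigma^2\bZ$. This set is finite. Let $T_1,T_2$ be a lossless reduction of dimension $N$ on it.

The fourth outcome contributes exactly $\sigma\varphi(s,v)$ to $\df{L(R,s)}{L(Y,v)}$. A Taylor expansion of the other three gives
\begin{equation}\label{eq:expand}
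\df{L(R,s)}{L(Y,v)}=\df RY+\sigma\bigl(\varphi(s,v)+s\,a(R,Y)+v\,b(R,Y)\bigr)+o(\sigma)
\end{equation}
as $\sigma\to0$. Here $a$ and $b$ are continuous, and the error is uniform for $R,Y$ in compact subsets of $\Delta_3$.

\paragraph{Step 3: bounding the monotone functions.}
The $N+2$ vectors $T_1(L(Z_i,1))$ are affinely dependent. Let $j$ index a coefficient of largest modulus in such a dependence. Then $T_1(L(Z_j,1))$ is an affine combination of the other $N+1$ vectors with coefficients in $[-1,1]$. Choose $l$ in the same way for the vectors $T_1(L(Y_{j,l'},1))$, $1\le l'\le N+2$. Write $Y=Y_{j,l}$, $R(t)=R_{j,l}(t)$ and $t^*=\df{Z_j}Y$. The pair $(j,l)$ depends on $\sigma$ but takes finitely many values, so the estimates below are uniform.

For $v\in V$, consider the query $y_v=L(Y,v)$. Let $H_v(x)=\mu_v-\nu_v\ip{T_1(x)}{T_2(y_v)}$, where $\mu_v\in\bR$ and $\nu_v>0$ will be fixed shortly. For small $\sigma$, the divergence from $y_v$ is less than $\eta/2$ at $L(Y,1)$ and greater than $t^*-\eta/2$ at $L(Z_j,1)$. It lies in $(2\eta,t^*-2\eta)$ at $L(R,1)$ for each $R$ in \eqref{eq:middle}. For $t\ge\eta/2$, define the non-decreasing step function
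\[
G_v(t)=\max\{H_v(x):x\in\cX_\sigma,\ \df x{y_v}\le t\}.
\]
Since the reduction is lossless,
\begin{equation}\label{eq:sandwich}
G_v(t)<H_v(x)\le G_v(t')\qquad\text{whenever }\eta/2\le t<\df x{y_v}\le t'.
\end{equation}
In particular $G_v(2\eta)<G_v(t^*-2\eta)$, and we choose $\mu_v,\nu_v$ to make these two values $0$ and $1$. Then $H_v(L(R,1))\in[0,1]$ for each $R$ in \eqref{eq:middle}. The two affine combinations give $|H_v(L(Y,1))|\le N+1$ and $|H_v(L(Z_j,1))|\le N+1$. On $J=[\eta/2,t^*-\eta/2]$, the function $G_v$ lies between these two values of $H_v$. Hence its jumps in $J$ have total size at most $2N+2$, independently of $\sigma$.

\paragraph{Step 4: averaging.}
Fix a continuous function $\chi\ge0$, depending only on $(j,l)$, that equals $1$ on $[2\eta,t^*-2\eta]$ and vanishes outside $[\eta,t^*-\eta]$. Put $x(t,s)=L(R(\sigma^2\lfloor t/\sigma^2\rfloor),s)\in\cX_\sigma$ and
\[
A(s,v)=\frac1\sigma\int\chi(t)\bigl(H_v(x(t,s))-G_v(t)\bigr)\,dt .
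\]
For every $v$, the function $A(\cdot,v)$ lies in the span of the constant function and the $N$ coordinates of $s\mapsto\int\chi(t)T_1(x(t,s))\,dt$.

Fix $s,v$ and let $\psi(t)=\varphi(s,v)+s\,a(R(t),Y)+v\,b(R(t),Y)$. By \eqref{eq:expand} and \eqref{eq:sandwich}, there is a positive $\omega=o(1)$ such that, on the support of $\chi$,
\[
G_v(t+\sigma\psi(t)-\sigma\omega)\le H_v(x(t,s))\le G_v(t+\sigma\psi(t)+\sigma\omega).
\]
These arguments of $G_v$ lie in $J$ for small $\sigma$. For a unit jump at $r\in J$, and for either sign,
\[
\frac1\sigma\int\chi(t)\bigl(\mathbf 1[r\le t+\sigma\psi(t)\pm\sigma\omega]-\mathbf 1[r\le t]\bigr)\,dt=\chi(r)\psi(r)+o(1)
\]
uniformly in $r$. Indeed, the integrand vanishes unless $|t-r|=O(\sigma)$, and there $\chi(t)=\chi(r)+o(1)$ and $\psi(t)=\psi(r)+o(1)$ by uniform continuity. Summing over the jumps of $G_v$, whose total size is bounded by Step~3, we get
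\[
A(s,v)=\int\chi\psi\,dG_v+o(1)=\gamma_v\varphi(s,v)+\alpha_vs+\beta_v+o(1).
\]
Here $\alpha_v,\beta_v,\gamma_v$ do not depend on $s$, and $\gamma_v=\int\chi\,dG_v\ge1$. The matrices $\bigl((A(s,v)-\alpha_vs-\beta_v)/\gamma_v\bigr)_{s,v\in V}$ have rank at most $N+2$ and converge to $(\varphi(s,v))_{s,v\in V}$. So the limit has rank at most $N+2$.

Since $V$ was arbitrary, the functions $s\mapsto f(s/v)$, $v>0$, span a space of dimension at most $N+2$. Equivalently, so do the translates of $u\mapsto f(e^u)$. A continuous function on $\bR$ whose translates span a finite-dimensional space is an exponential polynomial~\cite{AK64}. This proves (iii). \qed

\section{Proof of Lemma~\ref{lem:ward}}\label{app:ward}

The entries of $P$ and $Q$ lie in $[\frac14,\frac34]$, so $P_i/Q_i\in[\frac13,3]$. On this interval $F''$ lies between $\frac19$ and $9$ times $\frac{ab}{a+b}$. By \eqref{eq:F}, $\mil(x,y)$ lies between $\frac1{18}$ and $\frac92$ times
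\[
\frac{ab}{a+b}\sum_i\frac{(P_i-Q_i)^2}{Q_i}=\frac{ab}{a+b}\cdot\frac{(p-q)^2}{64\,Q_1Q_2}.
\]
Finally, $12\le64Q_1Q_2\le16$ and $\frac12\min\{a,b\}\le\frac{ab}{a+b}\le\min\{a,b\}$. \qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

Let $K=217cn^2$ and $E=K^{n+2}$. Before rescaling to total mass one, the feature values are
\begin{align*}
y_{i,l}&=(E^{4i};\ l/n), && 1\le i\le n,\quad 1\le l\le n,\\
x_{i,l}&=(E^{2i-1}K^l;\ l/n), && 1\le i\le n,\quad 1\le l\le n+1,\\
z_{i,l}&=(E^{4i};\ l/n+E^{-i}), && 1\le i\le n+1,\quad 1\le l\le n.
\end{align*}
Directly from the definition of $w$,
\[
w(z_{j,l},y_{i,l})=E^{2i-2|i-j|},\qquad w(x_{i,k},y_{i,l})=E^{2i-1}K^k\,\frac{(k-l)^2}{n^2}.
\]

Let $T_1,T_2$ be a reduction with ratio $c$ and dimension $N$. For $1\le i,l\le n$, put
\[
H_{i,l}(x)=\ip{T_1(x_{i,l})-T_1(x)}{T_2(y_{i,l})},\qquad h^+_{i,l}=H_{i,l}(z_{i,l}),\qquad h^-_{i,l}=H_{i,l}(z_{i+1,l}).
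\]
Both $w(\cdot,y_{i,l})$ and $H_{i,l}$ vanish at $x_{i,l}$. Lemma~\ref{lem:ward} therefore gives two facts.
\begin{enumerate}
\item[(1)] The sequence $j\mapsto H_{i,l}(z_{j,l})$ is positive. It increases up to $j=i$ and decreases afterwards.
\item[(2)] For $k\ne l$, the values $H_{i,l}(x_{i,k})$ increase with $k$ and lie between $h^-_{i,l}$ and $h^+_{i,l}$.
\end{enumerate}
For (2), list $z_{i+1,l}$, then the points $x_{i,k}$ with $k\ne l$ in order of $k$, and then $z_{i,l}$. Along this list, $w(\cdot,y_{i,l})$ grows at each step by a factor of at least $K/n^2>216c$.

Fix $l$. The $n\times n$ matrix with $(i,j)$ entry
\[
H_{i,l}(z_{j,l})-H_{i,l}(z_{j+1,l})=\ip{T_1(z_{j+1,l})-T_1(z_{j,l})}{T_2(y_{i,l})}
\]
has rank at most $N$. Row $i$ has diagonal entry $h^+_{i,l}-h^-_{i,l}$, and by (1) its $\ell_1$-norm is at most $2h^+_{i,l}$. Lemma~\ref{lem:rank}(a) gives
\begin{equation}\label{eq:steep}
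\sum_{i=1}^n\bigl(1-h^-_{i,l}/h^+_{i,l}\bigr)\le2N .
\end{equation}

Now fix $i$. The $n\times n$ matrix with $(l,k)$ entry $H_{i,l}(x_{i,k+1})-H_{i,l}(x_{i,k})$ also has rank at most $N$. By (2), row $l$ has diagonal entry at least $h^-_{i,l}$. The sequence $k\mapsto H_{i,l}(x_{i,k})$ stays in $[0,h^+_{i,l}]$ and has at most three monotone pieces, so the row has $\ell_1$-norm at most $3h^+_{i,l}$. Hence
\begin{equation}\label{eq:flat}
\sum_{l=1}^nh^-_{i,l}/h^+_{i,l}\le3N .
\end{equation}
Summing \eqref{eq:steep} over $l$ and \eqref{eq:flat} over $i$, and adding the results, gives $n^2\le5nN$. \qed

\section{Proof of Theorem~\ref{thm:mass}}\label{app:mass}

Padding with zero coordinates does not change MIL, so we take $d=2$. Let $K=\lceil15\sqrt c\rceil$, so that $K^2>216c$. Let
\[
n=1+\Bigl\lfloor\frac{\ln W}{4\ln K}\Bigr\rfloor\ge\frac{\ln W}{16\ln(2c)}.
\]
Let $\bar t$ be the least positive integer with $4^{\bar t}\ge n$, and put $\Gamma=2\cdot4^{\bar t}K^{2n+2}$. We call $\Gamma^{-1}\bZ$ the grid. The hard set $\cX\subset\cX_{2,W}$ consists of the points
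\[
[\alpha,p]=(K^{4(\alpha-n+1)};p),\qquad \alpha\in\{0,\dots,n-1\},\quad p\in[-2,2]\text{ on the grid}.
\]
Given a reduction on $\cX$ with ratio $c$ and dimension $N$, we prove $N=\Omega(n)$.

\paragraph{Step 1: the profile of a query.}
For $x=[\alpha,p]$ and $y=[\beta,q]$, put
\[
\rho(x,y)=K^{-2\max\{\beta-\alpha,0\}}|p-q|,\qquad H_y(x)=\ip{T_1(y)-T_1(x)}{T_2(y)}.
\]
For fixed $y$, the function $w(\cdot,y)$ is proportional to $\rho(\cdot,y)^2$. By Lemma~\ref{lem:ward},
\begin{equation}\label{eq:order}
\rho(x',y)\ge K\rho(x,y)\ \text{ and }\ \rho(x',y)>0\quad\Longrightarrow\quad H_y(x')>H_y(x).
\end{equation}
In particular, $H_y(x)>H_y(y)=0$ whenever $\rho(x,y)>0$. For integers $k$, define
\[
u_y(k)=\max\{H_y(x):x\in\cX,\ \rho(x,y)\le K^{-k}\}.
\]
This function is non-negative and non-increasing. It is positive for $k\le2n$, as a grid neighbor of $y$ shows. By \eqref{eq:order},
\begin{equation}\label{eq:levels}
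K^{-k'}\le\rho(x,y)\le K^{-k}\quad\Longrightarrow\quad u_y(k'+1)<H_y(x)\le u_y(k).
\end{equation}

Let $\mathcal P$ be the set of pairs $(y,k)$ with $y=[\beta,q]\in\cX$, $0\le q<1$, and $k=\beta+s$ for some $s\in\{1,\dots,n\}$. Thus $|\mathcal P|=n^2\Gamma$. Call a pair \emph{$t$-flat} if
\[
u_y(k+t+2)\ge(1-2^{-t})\,u_y(k).
\]
Let $\mathcal P_0$ consist of the pairs that are not $1$-flat, and $\mathcal P_{\bar t}$ of those that are $\bar t$-flat. For $1\le t<\bar t$, let $\mathcal P_t$ consist of those that are $t$-flat but not $(t+1)$-flat. These sets cover $\mathcal P$.

\paragraph{Step 2: few pairs are steep.}
Fix a grid point $q\in[0,1)$, a value $s\in\{1,\dots,n\}$, and a residue class modulo $4$. For $\beta\in[0,n-1]$ and $\alpha\in[0,n+3]$ in this class, put
\[
y_\beta=[\beta,q],\qquad x_\alpha=[\min\{\alpha,n-1\},\ q+K^{-(\alpha+s-1)}].
\]
With $k=\beta+s$, we have $\rho(x_\alpha,y_\beta)=K^{-(k-1+|\alpha-\beta|)}$. By \eqref{eq:order}, the sequence $\alpha\mapsto H_{y_\beta}(x_\alpha)$ is positive, increases up to $\alpha=\beta$, and then decreases.

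Consider the square matrix with $(\beta,\alpha)$ entry $H_{y_\beta}(x_\alpha)-H_{y_\beta}(x_{\alpha+4})$, for $\alpha,\beta\in[0,n-1]$ in the class. Its rank is at most $N$, and row $\beta$ has $\ell_1$-norm at most $2H_{y_\beta}(x_\beta)$. If $(y_\beta,k)\in\mathcal P_0$, then \eqref{eq:levels} gives
\[
H_{y_\beta}(x_{\beta+4})\le u_{y_\beta}(k+3)<\tfrac12u_{y_\beta}(k)<\tfrac12H_{y_\beta}(x_\beta).
\]
Such a row contributes at least $\frac14$ in Lemma~\ref{lem:rank}(a), so there are at most $4N$ of them. Every pair occurs in one of these $4n\Gamma$ matrices. Hence
\begin{equation}\label{eq:count0}
|\mathcal P_0|\le\frac{16N}n\,|\mathcal P|.
\end{equation}

\paragraph{Step 3: most other pairs have a decaying profile.}
Let $1\le t<\bar t$. Call $(y,k)\in\mathcal P_t$ \emph{dense} if, for every integer $1\le h\le n$, at least $h/(8t^2)$ of the pairs $(y,k),\dots,(y,k+h-1)$ belong to $\mathcal P_t$. Let $\mathcal P_t^*$ be the set of dense pairs of $\mathcal P_t$, and put $\mathcal P^*_{\bar t}=\mathcal P_{\bar t}$.

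We count the non-dense pairs by the covering argument of Riesz's rising sun lemma. Fix $y$. Take the least non-dense $k$ and an interval $[k,k+h)$ that violates the condition. Repeat with the least non-dense value not yet covered. The resulting intervals are disjoint, cover all non-dense values, and have total length at most $2n$. So there are at most $2n/(8t^2)$ non-dense values for this $y$, and
\begin{equation}\label{eq:sparse}
\sum_{1\le t<\bar t}|\mathcal P_t\setminus\mathcal P_t^*|\le\sum_{t\ge1}\frac{|\mathcal P|}{4t^2}<\frac{|\mathcal P|}2 .
\end{equation}

Put $S_t=2^{t+5}t^2(t+3)^2$ for $1\le t<\bar t$, and $S_{\bar t}=n$. We claim that every $(y,k)\in\mathcal P_t^*$ satisfies
\begin{equation}\label{eq:decay}
u_y(k+rS_t)\le2^{-r(t+2)}u_y(k)\qquad\text{for all integers $r\ge1$ with $rS_t<n$.}
\end{equation}
This is vacuous for $t=\bar t$. Otherwise let $h=rS_t/2$. By density, we can greedily choose at least
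\[
\frac h{8t^2(t+3)}=2^{t+1}r(t+3)
\]
values $k'\in[k,k+h)$ that are pairwise at least $t+3$ apart and have $(y,k')\in\mathcal P_t$. Each satisfies $u_y(k'+t+3)<(1-2^{-t-1})u_y(k')$. Also $k'+t+3\le k+rS_t$, because $h\ge t+2$. Since $u_y$ is non-increasing, these inequalities combine to $u_y(k+rS_t)\le e^{-r(t+3)}u_y(k)$. This proves \eqref{eq:decay}.

\paragraph{Step 4: few pairs are flat with a decaying profile.}
Fix $1\le t\le\bar t$, and write $m=4^t$ and $S=S_t$. Fix a grid point $z\in[-1,1)$, a value $s\in\{1,\dots,n\}$, and a residue class modulo $S$. For $\alpha\in[0,n-1]$ in this class and $0\le l\le m$, put
\[
x_{\alpha,l}=\Bigl[\alpha,\ z+\frac{m+l}{2m}K^{-(\alpha+s)}\Bigr]\in\cX .
\]
Define a square matrix, indexed by the pairs $(\alpha,l)$ with $l\ge1$, by
\[
A_{(\beta,l),(\alpha,l')}=2^{(\beta-\alpha)/S}\bigl(H_y(x_{\alpha,0})-H_y(x_{\alpha,l'})\bigr),\qquad y=x_{\beta,l}.
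\]
Up to scaling of rows and columns, its entries are $\ip{T_1(x_{\alpha,l'})-T_1(x_{\alpha,0})}{T_2(y)}$. So $\rank A\le N$.

Consider a row for which $(y,k)\in\mathcal P_t^*$, where $k=\beta+s$, and put $u=u_y(k)>0$. We bound its entries in two cases.

First let $\alpha=\beta+rS$ with $r\ge0$. Every $x=x_{\alpha,l'}\ne y$ with $0\le l'\le m$ satisfies
\[
K^{-(k+t+1)}\le\frac{K^{-k}}{2m}\le\rho(x,y)\le K^{-k}.
\]
By \eqref{eq:levels} and $t$-flatness, $H_y(x)\in[(1-2^{-t})u,u]$. As $H_y(y)=0$, the diagonal entry is at least $u/2$. Every other entry with this $\alpha$ has modulus at most $2^{-r-t}u$. Over all $r\ge0$, the squares of these other entries sum to at most $m4^{-t}u^2\sum_{r\ge0}4^{-r}=\frac43u^2$.

Next let $\alpha=\beta-rS$ with $r\ge1$, so that $rS<n$. Every $x=x_{\alpha,l'}$ satisfies $0<\rho(x,y)\le K^{-(k+rS)}$. By \eqref{eq:decay}, $0<H_y(x)\le2^{-r(t+2)}u$. The entries with this $\alpha$ therefore have modulus at most $2^{-r(t+1)}u$. Over all $r\ge1$, their squares sum to at most $4^tu^2\sum_{r\ge1}4^{-r(t+1)}\le\frac13u^2$.

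The row thus contributes at least $\frac{1/4}{1/4+5/3}>\frac18$ in Lemma~\ref{lem:rank}(b), so $A$ has at most $8N$ such rows. There are $2\Gamma nS$ choices of $z$, $s$ and the residue class. Each pair in $\mathcal P_t^*$ occurs as a row for $m$ of these choices, since each $l\in\{1,\dots,m\}$ determines a different grid point $z\in[-1,1)$. Hence
\begin{equation}\label{eq:countt}
|\mathcal P_t^*|\le\frac{16N\Gamma nS_t}{4^t}=\frac{16N}n\cdot\frac{S_t}{4^t}\,|\mathcal P| .
\end{equation}

\paragraph{Step 5: summation.}
Combining \eqref{eq:count0}, \eqref{eq:sparse} and \eqref{eq:countt}, and using $S_{\bar t}\le4^{\bar t}$, we obtain
\[
\frac12\le\frac{16N}n\Bigl(2+32\sum_{t\ge1}t^2(t+3)^22^{-t}\Bigr).
\]
The series converges, so $N=\Omega(n)$. \qed

\section{Proof of Lemma~\ref{lem:power}}\label{app:power}

By continuity we may assume $P,Q\in\Delta_d$. The kernel $\He_\tau$ is the $f$-divergence generated by $g(t)=(1-\tau+\tau t-t^\tau)/\tau$. We have $g(1)=g'(1)=0$ and $g''(t)=(1-\tau)t^{\tau-2}$. With $r=b/a\le1$, equation \eqref{eq:F} gives $F''(t)/b=1/(t(t+r))$. It suffices to bound $F(t)/(b\,g(t))$ for $t\ne1$.

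Let $t>1$, and put $I=\int_1^t(t-s)s^{-2}\,ds=t-1-\ln t$. Then $I/2\le F(t)/b\le I$ and
\[
I/2\le g(t)\le\int_1^t(t-s)s^{-3/2}\,ds=2(\sqrt t-1)^2\le2I,
\]
where the last step uses $\ln t\le2(\sqrt t-1)$. So the ratio lies in $[\frac14,2]$.

Let $t<1$. Substituting $s=e^{-v}$ in Taylor's formula gives
\[
\frac{F(t)}b=\int_0^\infty\frac{\max\{1-te^v,0\}}{1+re^v}\,dv,\qquad g(t)=(1-\tau)\int_0^\infty\max\{1-te^v,0\}\,e^{-\tau v}\,dv .
\]
The common weight is non-increasing, so it is a positive mixture of indicators of intervals $[0,h]$. It is therefore enough to compare the two integrals with the weight replaced by such an indicator. We have
\[
\tfrac14\min\{h,\Lambda\}\le\int_0^h\frac{dv}{1+re^v}\le\min\{h,\Lambda\},
\]
because $re^v\le e$ for $v\le\Lambda$, and the integral over $[0,\infty)$ is $\ln(1+1/r)\le\Lambda$. Since $(1-\tau)(1-1/e)>\frac14$, we also have
\[
\tfrac14\min\{h,1/\tau\}\le(1-\tau)\int_0^he^{-\tau v}\,dv\le\min\{h,1/\tau\}.
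\]
Finally, $\min\{h,\Lambda\}/\min\{h,1/\tau\}$ lies between $1$ and $\tau\Lambda$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $B=\frac12\ln(c/80)$. Since $c\ge600$, we have $B\ge1$ and $B\ge\frac17\ln c$. Give $x\in\cX_{d,W}$ the index $\lfloor\ln(1/\|x\|_1)/B\rfloor$, which lies in $\{0,\dots,n-1\}$ for $n=1+\lfloor\ln W/B\rfloor$.

We partition the pairs of indices into rectangles. A pair $(i,j)$ with $|i-j|\le1$ is a \emph{near} rectangle by itself. For any other pair, let $h\ge0$ be the largest integer with $|\lfloor i/2^h\rfloor-\lfloor j/2^h\rfloor|\ge2$. This difference is then $2$ or $3$. The pair belongs to the \emph{level-$h$} rectangle formed by the dyadic intervals of length $2^h$ that contain $i$ and $j$. All pairs in that rectangle have the same $h$, so the rectangles form a partition. Each dyadic interval is paired with $O(1)$ others, and only levels with $2^h<n$ occur. Hence there are $O(n)$ rectangles.

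Given two points, write the heavier as $aP$ and the lighter as $bQ$, and define
\[
\kappa_0=\begin{cases}
\sqrt{ab}\,\He_{1/2}(P,Q)&\text{on near rectangles},\\
b\,\He_\tau(P,Q)\ \text{ with }\tau=1/(2^{h+1}B)&\text{on level-$h$ rectangles}.
\end{cases}
\]
This kernel is symmetric. The first formula does not depend on which point is heavier, and on a level-$h$ rectangle the same argument is always the heavier one. So on each rectangle $\kappa_0$ is a sum of $d+1$ products of a function of $x$ and a function of $y$. Multiplying these functions by the indicators of the two sides of the rectangle, and concatenating over all rectangles, gives a factorization of dimension $O(dn)$.

On a level-$h$ rectangle, $2^h<|i-j|<4\cdot2^h$, so $2^hB\le\ln(a/b)\le4\cdot2^hB$. Hence $\tau\Lambda\in[\frac12,\frac52]$, and Lemma~\ref{lem:power} gives $\frac18\kappa_0\le\mil\le10\kappa_0$. On a near rectangle, $\Lambda\le1+2B$ and $b\le\sqrt{ab}\le e^Bb$, so the lemma gives $\frac18e^{-B}\kappa_0\le\mil\le6B\kappa_0$. Therefore $\kappa=10B\kappa_0$ satisfies
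\[
\mil\le\kappa\le80Be^B\mil\le80e^{2B}\mil=c\cdot\mil ,
\]
and its rank is $O(dn)=O(d(1+\ln W/\ln c))$. \qed

\end{document}
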